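# Well-posedness of stochastic HJB equations driven by fractional Brownian motion, with a sharp Hölder threshold for rough additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backward stochastic Hamilton–Jacobi–Bellman equation of a control system driven by a fractional Brownian motion and by its underlying Brownian motion. Han, Hu and Li derived this equation for $H>1/2$, assuming that the value function is twice differentiable and has a suitable decomposition. We prove existence and uniqueness of a semiconcave solution pair from assumptions on the data alone. The data are bounded and random, the control set is compact, and the fractional coefficient is smooth and uncontrolled. The Brownian coefficient may be controlled and degenerate. For $C^{1,1}$ data the result holds for every $H>1/4$, and for every $H\in(0,1)$ if the fractional vector fields commute; when $H\le1/2$ these fields are deterministic and autonomous. For nondegenerate additive fractional noise with $H<1/2$, the drift and the costs may also contain deterministic uncontrolled terms that are only $C^\alpha$, where $\alpha>\max\{0,3-\frac1{2H}\}$. This exponent cannot be lowered for $1/6<H<1/2$, and no exponent below $2$ suffices for $H\ge1/2$.

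## 1. Introduction

We consider the problem of minimizing, over adapted controls $u$, the cost

$$J(u;t,x)=\mathbb E_t\Big[\int_t^Tf(s,X_s,u_s)\,ds+g(X_T)\Big],\tag{1.1}$$

where $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and

$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s)\circ dW^H_s+\gamma(s,X_s,u_s)\,dW_s,\qquad X_t=x\in\mathbb R^d.\tag{1.2}$$

The fractional Brownian motion $W^H$ is built from the Brownian motion $W$, and the coefficients may be random. The value function is $V(t,x)=\operatorname{ess\,inf}_uJ(u;t,x)$. Dynamic programming suggests the stochastic Hamilton–Jacobi–Bellman (HJB) equation

$$-dV=\inf_vG(t,x,V_x,V_{xx},Q_x,v)\,dt+\sigma\cdot V_x\circ dW^H-Q\,dW,\qquad V(T)=g,\tag{1.3}$$

for a pair $(V,Q)$. With summation over the columns $\gamma^j$ of $\gamma$,

$$G=b\cdot V_x+f+\gamma^j\cdot Q^j_x+\tfrac12V_{xx}[\gamma^j,\gamma^j].$$

For $\sigma=0$ this equation goes back to Peng [22]. Qiu studied weak solutions of a special class [23] and viscosity solutions [24]. He recently proved that $V$ is the unique viscosity solution for controlled, degenerate $\gamma$ and data of polynomial growth [25]. For deterministic data and $\sigma=0$, Krylov [17] solved the degenerate equation in a lattice of measures, and Lions [21] characterized $V$ as the largest subsolution in distributions.

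With fractional noise, the maximum principle was studied in [15]. Friz, Lê and Zhang [9] established dynamic programming for a deterministic rough driver, and Bank et al. [1] used rough paths in a duality theory for random coefficients. In (1.2) the driver cannot be frozen by conditioning, because $W^H$ determines $W$. Han, Hu and Li [14, Theorem 3.2] obtained (1.3) for $H>1/2$. They assume that $V$ is a sum of $dt$, $dW^H$ and $dW$ integrals, that $V$ is $C^2$ and that $Q$ is $C^1$. These assumptions can fail for smooth data (Example 3.5).

Our aim is to solve (1.3) without assumptions on $V$. We take bounded data, a compact control set and a smooth bounded $\sigma$, which is deterministic and autonomous if $H\le1/2$. We allow every $H>1/4$, and every $H\in(0,1)$ if the columns of $\sigma$ commute. Theorems 3.3 and 5.2 give the following.

1. For Lipschitz data, $V$ has a decomposition in distributions with fractional part $\sigma\cdot V_x\circ dW^H$, and it is the largest subsolution of (1.3).
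2. For $C^{1,1}$ data, (1.3) has exactly one semiconcave solution pair, and its first component is $V$.
3. Suppose $\sigma$ is constant and nondegenerate and $H<1/2$. Then these conclusions persist when deterministic uncontrolled terms of class $C^\alpha$ are added to $b,f,g$, provided
$$\alpha>\max\Big\{0,\;3-\frac1{2H}\Big\}.$$
4. For $1/6<H<1/2$ and a smaller exponent, $V$ can fail to be semiconcave. For $H\ge1/2$ this happens for every $\alpha<2$.

Statement 3 is an effect of the fractional noise. It allows non-Lipschitz drifts when $H<1/4$, and every positive Hölder exponent when $H\le1/6$. For such drifts and $\sigma=0$, even the state equation may have several solutions.

We use the flow transformation as in [3, 6] and the greedy partitions of Cass, Litterer and Lyons [4]. Statement 3 rests on the averaging effect studied by Catellier and Gubinelli [5] and on Lê's stochastic sewing lemma [20]. A different regularizing effect, for forward equations with nonlinear noise, appears in [13].

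Section 2 defines the fractional term. Section 3 proves the dynamic programming principle and states the main theorem, which is proved in Section 4. Section 5 supplies the estimates for Hölder data and shows that they are sharp.

## 2. Preliminaries

Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. Let $W^H_t=\int_0^tZ_H(t,s)\,dW_s$ be the usual Volterra representation of fractional Brownian motion. We recall that

$$\int_r^tZ_H(t,s)^2ds\ge c(t-r)^{2H},\qquad Z_H(T,s)\asymp(T-s)^{H-1/2}\quad(T/2\le s<T).\tag{2.1}$$

The letter $K$ denotes a compact subset of $\mathbb R^d$, and $\langle\cdot,\cdot\rangle$ is the pairing with test functions. A function $h$ is *semiconcave* if $h_{xx}\le CI$ in distributions.

**(H2.1)** One of the following holds.

- (a) $H>1/2$ and $\sigma(t,x)$ is adapted. For some $\kappa>1-H$ and every $n$, it has a deterministic bound in $C^\kappa([0,T];C_b^n)$.
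- (b) $1/4<H\le1/2$, $\sigma=\sigma(x)\in C_b^\infty$ is deterministic, and $W^H$ carries its canonical geometric lift.
- (c) $H<1/2$, $\sigma=\sigma(x)\in C_b^\infty$ is deterministic, and its columns $\sigma^j$ commute.

Let $\varphi_{s,t}$ be the flow of $dx=\sigma\circ dW^H$. In case (c) it is the time-one flow of the field $(W^{H,j}_t-W^{H,j}_s)\sigma^j$. Put $\varphi_t=\varphi_{0,t}$ and $\psi_t=\varphi_t^{-1}$. The processes $\varphi_t-\mathrm{id}$ and $\psi_t-\mathrm{id}$ are adapted and continuous in every $C^n_b$. On any interval, the corresponding norms of $\varphi_{s,t}^{\pm1}$ are bounded in terms of the $p$-variation of the driver, with $p$ slightly larger than $1/H$. See [11, Chapters 10–11] and, for time-dependent fields, [12].

**Lemma 2.1.** *There are stopping times $0=\tau_0\le\tau_1\le\cdots\le T$ such that $N=\min\{k:\tau_k=T\}$ has all exponential moments and*

$$\|\varphi_{s,t}^{\pm1}-\mathrm{id}\|_{C_b^4}\le C\qquad(\tau_k\le s\le t\le\tau_{k+1}),$$

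*with $C$ deterministic.*

*Proof.* In (a) and (b), let $\tau_{k+1}$ be the first time at which the $p$-variation of the driver since $\tau_k$ equals $1$, capped at $T$. In (a) we have $N\le1+\|W^H\|_{p\text{-var}}^p$ with $p<2$, and Fernique's theorem applies. In (b), $\mathbb P(N>k)\le C\exp(-ck^r)$ for some $r>1$ by [4].

In (c), use the first time at which $|W^H_t-W^H_{\tau_k}|=1$. The Cameron–Martin space embeds in the paths of finite $q$-variation for some $q<2$ [10]. By Borell's inequality, outside an event of probability $Ce^{-r^2/4}$ we can write $W^H=w+h$ with $\|w\|_{p\text{-var}}\le C$ and $\|h\|_{q\text{-var}}\le Cr$. On each completed interval, $w$ or $h$ moves by at least $1/2$. Hence $N\le C(1+r^q)$ outside that event. ∎

Let $\mathbf W^{j_1\dots j_k}_{s,t}$ be the iterated integrals of $W^H$. In case (c) take the product of the increments divided by $k!$. For a bounded field $U$ and $\zeta\in C_c^\infty$, set

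$$\Xi_{s,t}(U,\zeta)=\sum_{k=1}^{\lfloor1/H\rfloor}\big\langle(\sigma^{j_1}\!\cdot\nabla)\cdots(\sigma^{j_k}\!\cdot\nabla)U_t,\zeta\big\rangle\,\mathbf W_{s,t}^{j_1\dots j_k},$$

with $\sigma$ evaluated at time $t$. The Euler expansion of the inverse flow and its Jacobian, applied to $(\zeta\circ\varphi_{s,t}^{-1})\det D\varphi_{s,t}^{-1}$, gives

$$\big|\langle U_t\circ\varphi_{s,t}-U_t,\zeta\rangle-\Xi_{s,t}(U,\zeta)\big|\le C(\omega)\|U\|_\infty|t-s|^{1+\epsilon_0}\tag{2.2}$$

for some $\epsilon_0>0$, uniformly on bounded subsets of $C_c^\infty$.

A *test field* is an adapted process $\zeta_t$ which is almost surely continuous in every $C^n$ and supported in a compact set independent of $t$. Let $U$ be bounded, adapted and jointly continuous. Let $Q$ be progressive, with $\int_0^t\|Q_s\|^2_{L^2(K)}ds<\infty$ almost surely for all $K$ and $t<T$. Let $\Phi$ be a continuous adapted process of locally finite variation on $[0,T)$, with values in some $H^{-n}_{\rm loc}$. We write

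$$-dU=\Phi(dt)+\sigma\cdot U_x\circ dW^H-Q\,dW\tag{2.3}$$

if, for every test field and every $t<T$,

$$\sum_i\Big(\langle U_{t_{i+1}}-U_{t_i},\zeta_{t_i}\rangle+\Xi_{t_i,t_{i+1}}(U,\zeta_{t_i})\Big)\longrightarrow-\int_0^t\langle\Phi(ds),\zeta_s\rangle+\int_0^t\langle Q_s,\zeta_s\rangle\,dW_s\tag{2.4}$$

in probability as the mesh of the partition of $[0,t]$ tends to zero.

**Lemma 2.2.** *Let a tilde denote composition with $\varphi_t$ at time $t$. Then (2.3) holds if and only if*

$$-d\langle\tilde U,\zeta\rangle=\langle\tilde\Phi(dt),\zeta\rangle-\langle\tilde Q,\zeta\rangle\,dW\qquad\text{for all }\zeta\in C_c^\infty.\tag{2.5}$$

*In particular, $U$ determines $Q$ and $\Phi(dt)$.*

*Proof.* The map $\zeta_t\mapsto\zeta'_t=(\zeta_t\circ\varphi_t)\det D\varphi_t$ is a bijection of the test fields, and

$$\langle\tilde U_t-\tilde U_s,\zeta_s'\rangle=\langle U_t\circ\varphi_{s,t}-U_s,\zeta_s\rangle.$$

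By (2.2), the sum in (2.4) equals $\sum_i\langle\tilde U_{t_{i+1}}-\tilde U_{t_i},\zeta'_{t_i}\rangle+o(1)$. Taking $\zeta'$ constant gives (2.5). Conversely, (2.5) makes every spatial cutoff of $\tilde U$ a continuous $H^{-n}$-valued semimartingale. The last sums then converge to the stochastic integral of $\zeta'$, which is (2.4). ∎

In case (a), it follows that $t\mapsto\langle\sigma\cdot U_x,\zeta\rangle$ has finite $p$-variation for $p>\max\{2,1/\kappa\}$. The sums of $\Xi$ therefore converge to its Young integral. For $H<1/2$, the product of the increments of $W$ and $W^H$ over a step $h$ has mean of order $h^{H+1/2}$, so their covariation diverges; compare [2]. Evaluating $U$ at the right endpoint in $\Xi$ avoids this term.

## 3. Dynamic programming principle

We always assume (H2.1) and the following.

**(H3.1)** Controls are progressive processes with values in a compact metric space $\mathbf D$. The functions $b,\gamma,f$ are progressive in $(\omega,t)$ and continuous in $(x,v)$. The function $g$ is $\mathcal F_T$-measurable and continuous in $x$. All four are bounded.

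We use three regularity conditions. All their constants are deterministic and uniform in $(t,v)$.

**(H3.2)** $b,\gamma,f,g$ are Lipschitz in $x$.

**(H3.3)** (H3.2) holds, $b_x$ and $\gamma_x$ are Lipschitz in $x$, and $f,g$ are semiconcave in $x$.

**(H3.4)** $H<1/2$, $\sigma$ is constant and $\sigma\sigma^\top$ is invertible. Moreover $b=b_0+b_1$, $f=f_0+f_1$ and $g=g_0+g_1$, where $(b_1,\gamma,f_1,g_1)$ satisfies (H3.3). The functions $b_0(t,x),f_0(t,x),g_0(x)$ are deterministic and bounded in $C_b^\alpha(\mathbb R^d)$, with $\max\{0,3-\frac1{2H}\}<\alpha<2$.

A solution of (1.2) is a process $X_s=\varphi_s(Y_s)$, where $Y$ solves the Itô equation

$$dY=B(s,Y,u)\,ds+\Gamma(s,Y,u)\,dW,\tag{3.1}$$

$$\Gamma^j=(D\psi_s\gamma^j)\circ\varphi_s,\qquad B=\big(D\psi_s b+\tfrac12D^2\psi_s[\gamma^j,\gamma^j]\big)\circ\varphi_s.$$

For an adapted $C^1$ driver this is the ordinary solution, by Itô's formula. In case (a), split each increment of $\varphi_s(Y_s)$ into an increment of $Y$ followed by an increment of the flow. Summing shows that (1.2) holds with a Young integral.

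We call a field *Lipschitz*, or *semiconcave*, if almost surely it has that property in $x$ uniformly on $[0,T']$, for each $T'<T$.

**Proposition 3.1.** *Assume (H3.2) or (H3.4). Then (1.2) has a unique solution from every $\mathcal F_t$-measurable initial point $\xi$. The value function has a bounded Lipschitz version that is jointly continuous on $[0,T]\times\mathbb R^d$. For every stopping time $\theta\in[t,T]$,*

$$V(t,\xi)=\operatorname*{ess\,inf}_u\mathbb E_t\Big[\int_t^\theta f(s,X_s,u_s)\,ds+V(\theta,X_\theta)\Big].\tag{3.2}$$

*Under (H3.3) or (H3.4), $V$ is semiconcave.*

*Proof.* We assume (H3.2) here and treat (H3.4) in Section 5. The bounds and Lipschitz constants of $B,\Gamma$ are dominated by a continuous adapted process. Thus (3.1) is uniquely solvable by localization.

*Regularity in space.* Fix $u$ and let $\Theta_s=|X_s^x-X_s^{x'}|$. On $[\tau_k\vee t,\tau_{k+1}\vee t]$, transform by the flow started at $\tau_k\vee t$. By Lemma 2.1 the resulting Itô equation has deterministic Lipschitz bounds. Let $\Theta_k^*$ be the supremum of $\Theta$ on this interval. The usual estimate, iterated in $k$, gives $\mathbb E_t(\Theta_k^*)^2\le C^{k+1}\Theta_t^2$. For $c$ large we obtain

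$$\mathbb E_t\sup_s\Theta_s\le\Theta_t\sum_kC^{(k+1)/2}\,\mathbb P(N>k\,|\,\mathcal F_t)^{1/2}\le\Lambda_t\Theta_t,\qquad\Lambda_t=C\,\mathbb E_te^{cN}.$$

So $J$ and $V$ have Lipschitz constant $C\Lambda_t$, and $\Lambda$ is a continuous martingale.

Under (H3.3) the same argument applies to

$$\Theta=|X^{x+z}+X^{x-z}-2X^x|+|X^{x+z}-X^x|^2+|X^{x-z}-X^x|^2.$$

Indeed, the transformed coefficients are bounded in $C^{1,1}$, and each change of variables alters $\Theta$ by a bounded factor. The second differences of $f$ and $g$ along these three trajectories are at most $C\Theta$. Hence

$$V(t,x+z)+V(t,x-z)\le2J(u;t,x)+C\Lambda_t|z|^2$$

for all $u$, and $V$ is semiconcave.

*Deterministic times.* Pasting controls on $\mathcal F_s$-events shows that the costs $J(u;s,x)$ are directed downward. Approximate an $\mathcal F_s$-measurable $\xi$ by countably valued variables and use the Lipschitz bound. This gives $V(s,\xi)\le J(u;s,\xi)$, and the mean of the difference can be made arbitrarily small. Concatenating controls proves (3.2) for deterministic $\theta$.

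*Continuity.* Let $\theta_n$ be the first time at which $\Lambda$ or the $C_b^4$ norms of $\varphi-\mathrm{id}$ and $\psi-\mathrm{id}$ reach $n$, capped at $T$. By (3.2), for $s\le t$,

$$|\tilde V(s,y)-\mathbb E_s\tilde V(t,y)|\le C_n\sqrt{t-s}+C\,\mathbb P(\theta_n<T\,|\,\mathcal F_s).$$

The last term tends to zero in probability, uniformly in $s$, by Doob's inequality. Take for $t$ the right endpoints of a fine grid. Brownian martingales are continuous, so $\tilde V(\cdot,y)$ is almost surely uniformly continuous on any given countable set of times. Together with the Lipschitz bound, this gives a jointly continuous version.

Finally, $V(s,X_s)+\int_t^sf\,dr$ is a bounded continuous submartingale ending at the total cost. Optional sampling gives (3.2) in general. ∎

For Lipschitz $U$ and $Q\in L^2_{\rm loc}$, the expression $G^v=G(t,\cdot,U_x,U_{xx},Q_x,v)$ belongs to $H^{-1}_{\rm loc}$, because $\gamma$ is Lipschitz. If $U_{xx}$ and $Q_x$ are Radon measures, so is $G^v$. We then let $\mathcal H=\inf_vG^v$ be the infimum in the lattice of measures, as in [17]. Its density with respect to $dx+|U_{xx}|+|Q_x|$ is the infimum of the densities of the $G^v$.

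**Definition 3.2.** Let $(U,Q)$ be as in (2.3), with $U$ Lipschitz.

- The pair is a *subsolution* if $U(T)\le g$ and, for each $v\in\mathbf D$, (2.3) holds with $\Phi(dt)=G^v\,dt-\mu^v(dt,\cdot)$. Here $\mu^v\ge0$ is an adapted Radon measure on $[0,T)\times\mathbb R^d$.
- The pair is a *solution* of (1.3) if $U$ is semiconcave, $U(T)=g$, $\int_0^t|Q_x(s)|(K)\,ds<\infty$ almost surely for all $K$ and $t<T$, and (2.3) holds with $\Phi(dt)=\mathcal H\,dt$.

Every solution is a subsolution. Our main result is the following.

**Theorem 3.3.** *Assume (H2.1), (H3.1), and either (H3.2) or (H3.4).*

1. *There is a unique $Q$ for which $(V,Q)$ is a subsolution. The first component of every subsolution is at most $V$.*
2. *Every solution of (1.3) equals $(V,Q)$.*
3. *If $V$ is semiconcave, then $(V,Q)$ is a solution. Moreover, for all $v,j,K$ and $T'<T$,*
$$Q^j+\gamma^j(\cdot,\cdot,v)\cdot V_x\in L^2(0,T';H^1(K))\quad\text{almost surely.}\tag{3.3}$$

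*In particular, under (H3.3) or (H3.4), equation (1.3) has exactly one solution, and its first component is the value function.*

The proof occupies Section 4. We first describe the equation more explicitly. Let the superscripts $\rm ac$ and $\rm s$ denote absolutely continuous and singular parts. By (3.3), $(Q_x^j)^{\rm s}=-V^{\rm s}_{xx}\gamma^j$ for every $v$. Since $V_{xx}^{\rm s}$ is symmetric, $V^{\rm s}_{xx}[\gamma^j,\gamma^j]$ does not depend on $v$. Thus

$$\mathcal H=\inf_vG(t,x,V_x,V^{\rm ac}_{xx},Q^{\rm ac}_x,v)\,dx-\tfrac12V_{xx}^{\rm s}[\gamma^j,\gamma^j].\tag{3.4}$$

**Corollary 3.4.** *Assume (H2.1)(a), (H3.1) and (H3.3). Suppose that the vectors $\gamma^j(t,x,v)-\gamma^j(t,x,v')$ always span $\mathbb R^d$, or that $\gamma(\cdot,\cdot,v_0)=0$ for some $v_0$. Then for each $t$, almost surely and for almost every $x$,*

$$V(t,x)=g(x)+\int_t^T\inf_vG(s,x,V_x,V_{xx}^{\rm ac},Q_x^{\rm ac},v)\,ds+\int_t^T\sigma\cdot V_x(s,x)\circ dW_s^H-\int_t^TQ(s,x)\,dW_s.$$

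*The fractional integral is the limit of its right-endpoint Riemann sums, in probability in $L^1_{\rm loc}$.*

*Proof.* The singular term in (3.4) vanishes. Under (H3.3) the Lipschitz and semiconcavity constants of $V$ stay bounded up to $T$, so the estimates of Section 4 hold up to $T$. Hence (2.5) is an identity in $L^1_{\rm loc}$ on $[0,T]$. Compose its increment over $[t_i,t_{i+1}]$ with $\psi_{t_i}$ and sum. Composition with the flow is strongly continuous in $L^1_{\rm loc}$ and $L^2_{\rm loc}$, so

$$\sum_i\big(V_{t_{i+1}}\circ\varphi_{t_i,t_{i+1}}-V_{t_i}\big)\to-\int_t^T\mathcal H\,ds+\int_t^TQ\,dW.$$

Since $V_x$ is locally of bounded variation, Taylor's formula in $L^1$ gives

$$\|V_r\circ\varphi_{s,r}-V_r-\sigma\cdot V_x(r)(W_r^H-W_s^H)\|_{L^1(K)}\le C(\omega)|r-s|^{1+\epsilon_0}.$$

The claim follows. ∎

**Example 3.5.** Let $d=m=1$, $\sigma=\gamma=1$, $b=v\in[-1,1]$, $f=0$ and $T<\pi$. Write $y=x-W_t^H-W_t$. For $g(x)=\cos(x-W_T^H-W_T)$ we have

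$$V(t,x)=\min_{|z|\le T-t}\cos(y+z),\qquad Q=-V_x.$$

Near $y=0$, $V=\cos(|y|+T-t)$. So $V$ is not $C^1$, $Q$ is discontinuous, and the singular term in (3.4) is present.

For $g=0$ we have $V=0$. Yet $U=-(T-t-|y|)^+$, with $Q=-U_x$, meets every requirement for a solution except semiconcavity. That requirement therefore cannot be dropped.

## 4. Solution to the stochastic HJB equation

By the chain rule, $G^v\circ\varphi_t$ is the expression $G^v$ formed from $(\tilde U,\tilde Q)$ and $(B,\Gamma,f\circ\varphi_t)$. Composition with $\varphi_t$ also preserves lattice infima and the regularity in Definition 3.2. By Lemma 2.2 we may take $\sigma=0$. We rename the transformed coefficients $b,\gamma,f$.

Let $\theta_n$ now be the first time at which the $C_b^4$ norms of $\varphi-\mathrm{id}$ and $\psi-\mathrm{id}$ reach $n$, capped at $T$. Then $\mathbb P(\theta_n<T)\to0$.

Let $\theta=\theta_{n,k}$ be the minimum of $\theta_n$, $T-1/k$, and the first time at which a Lipschitz or semiconcavity constant under consideration exceeds $k$. For a given solution we also stop when $\sum_lc_l\int_0^t|Q_x|(\{|x|\le l\})\,ds$ reaches $k$. The constants $c_l>0$ are chosen, by the Borel–Cantelli lemma, to make this sum finite for $t<T$. Then $\theta_{n,k}\uparrow\theta_n$ as $k\to\infty$.

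We stop all fields at $\theta$, and set $b,\gamma,f,Q$ to zero afterwards. By (3.2), the stopped $V$ is the value function of the stopped problem with terminal cost $V(\theta,\cdot)$. All bounds are now deterministic. The coefficient $\gamma$ is Lipschitz, and $b,f$ are $\bar\alpha$-Hölder, where $\bar\alpha=1$ under (H3.2) and $\bar\alpha=\alpha\wedge1$ under (H3.4). The subsolution identity reads

$$dU=\mu^v(dt,\cdot)-G^v\,dt+Q\,dW.\tag{4.1}$$

For smooth $\Theta$ and $\zeta\in C_c^\infty$, it implies

$$\begin{aligned}d\langle\Theta(U),\zeta\rangle={}&\int\Theta'(U)\zeta\,\mu^v(dt,dy)-\langle G^v,\Theta'(U)\zeta\rangle\,dt\\&+\tfrac12\langle\Theta''(U)|Q|^2,\zeta\rangle\,dt+\langle\Theta'(U)Q,\zeta\rangle\,dW.\end{aligned}\tag{4.2}$$

To see this, mollify (4.1) and use Itô's formula. The resulting test functions converge to $\Theta'(U)\zeta$ uniformly, and boundedly in $H^1$.

Take $\Theta(r)=(r+\|U\|_\infty+1)^2$ and $\zeta=\chi^2$, with $\chi\ge0$ a smooth cutoff. Since $|\langle G^v,\Theta'(U)\chi^2\rangle|\le C(1+\|\chi Q\|_{L^2})$, we get

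$$\mathbb E\int_0^T\|Q_t\|_{L^2(K)}^2dt+\mathbb E\,\mu^v([0,T]\times K)\le C_K.\tag{4.3}$$

This constant involves no modulus of continuity of $b$ or $f$.

For $\sigma=0$, a weak decomposition related to the next lemma is used in [25].

**Lemma 4.1.** *There is a $Q$ such that $(V,Q)$ satisfies (4.1) for every $v$.*

*Proof.* First let $b,\gamma$ be smooth in $x$, with bounded derivatives. Let $X_t(x)$ be the flow of diffeomorphisms for the constant control $v$ [19], and let $\mathcal J_t(x)>0$ be its Jacobian determinant. The Doob–Meyer decomposition of the bounded continuous submartingale in (3.2) gives

$$dV(t,X_t(x))=-f\,dt+dA_t(x)+R^j(t,X_t(x))\,dW^j.$$

Here $A$ is increasing, and we take versions measurable in $x$. With $\bar b=b-\frac12(\gamma^j\cdot\nabla)\gamma^j$,

$$d(\zeta(X)\mathcal J)=\mathcal J\Big(\operatorname{div}(\bar b\zeta)+\tfrac12\operatorname{div}\big(\gamma^j\operatorname{div}(\gamma^j\zeta)\big)\Big)(X)\,dt+\mathcal J\operatorname{div}(\gamma^j\zeta)(X)\,dW^j.$$

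Apply the product rule and integrate in $x$. Fubini's theorem applies: $A_T$, the martingale bracket and $\sup_t\mathcal J_t$ have moments bounded uniformly in $x$, and $\sup_t|X_t(x)-x|$ has Gaussian tails. We find that $V$ has martingale coefficient $Q^j=R^j-\gamma^j\cdot V_x$. Its drift is a nonnegative measure plus

$$-f-\bar b\cdot V_x+\tfrac12(\gamma^j\cdot\nabla)^2V-\gamma^j\cdot R_x^j=-G^v.$$

Being the martingale coefficient of $V$, the field $Q$ does not depend on $v$.

In general, mollify the coefficients. Under (H3.2) we do so in the stopped problem. Under (H3.4) we use the approximations of Section 5 and then stop. In both cases the values $V^l$ converge uniformly to $V$, with a common Lipschitz constant. By (4.3), a subsequence of the $Q^l$ converges weakly in each $L^2(\Omega\times[0,T]\times K)$ to some $Q$. The coefficients converge uniformly, and $\gamma^l_x\to\gamma_x$ boundedly almost everywhere. For $\zeta\ge0$, the continuous process

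$$\langle V_t-V_0,\zeta\rangle+\int_0^t\langle G^v,\zeta\rangle\,ds-\int_0^t\langle Q,\zeta\rangle\,dW$$

is thus a weak limit of increasing processes, and so is increasing. The Riesz theorem gives $\mu^v$. ∎

Fix an even probability density $\rho$ that is positive exactly on the open unit ball and has a smooth square root. Put $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. For fixed $(t,x,v)$, write

$$c^j=\gamma^j(t,x,v),\qquad\hat\gamma^j(y)=\gamma^j(t,y,v)-c^j,\qquad P^j=Q^j+c^j\cdot U_y,$$

and $\mathcal L(U,Q)=c^j\cdot\nabla Q^j+\frac12D^2U[c^j,c^j]$. Then

$$G^v=\mathcal L(U,Q)+\hat\gamma^j\cdot P_y^j+\tfrac12U_{yy}[\hat\gamma^j,\hat\gamma^j]+b\cdot U_y+f.\tag{4.4}$$

In the next two proofs we make the computations at a fixed time for smooth $U,Q$. The resulting inequalities extend by mollification, since $G^v$ is paired only with Lipschitz functions.

For a pair satisfying (4.1), let $\nu$ be the lattice infimum of the $\mu^v$ over a countable dense subset of $\mathbf D$. The following regularization plays the role of Krylov's shaking of coefficients [18].

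**Lemma 4.2.** *Let $(U,Q)$ satisfy (4.1), let $1\le\lambda\le1/\varepsilon$, and set $U^\sharp=\lambda^{-1}\log(\rho_\varepsilon*e^{\lambda U})$. Then*

$$|U^\sharp-U|\le C\varepsilon,\qquad0\le U^\sharp-\rho_\varepsilon*U\le C\lambda\varepsilon^2.$$

*Along every controlled trajectory started at a time $s$, the process*

$$U^\sharp(t,X_t)+\int_s^t\big(f+C\lambda^{-1}+C\varepsilon^{\bar\alpha}\big)\,d\tau-c_0\int_s^t\!\!\int\rho_\varepsilon(X_\tau-y)\,\nu(d\tau,dy)$$

*is a submartingale. The constants $C,c_0>0$ do not depend on $\lambda$ or $\varepsilon$.*

*Proof.* The first two bounds follow from the Lipschitz property, Jensen's inequality and Taylor's formula.

Let $\pi$ be the probability density proportional to $e^{\lambda U(t,y)}\rho_\varepsilon(x-y)$. Write $[\cdot]$, $\operatorname{Var}$ and $\operatorname{Cov}$ for moments under $\pi$. As $\lambda\varepsilon\le1$,

$$\pi\ge c_0\rho_\varepsilon(x-\cdot),\qquad\int|\nabla\pi|^2/\pi\le C\varepsilon^{-2}.$$

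By (4.2) and Itô's formula, with $Q^\sharp=[Q]$,

$$dU^\sharp(t,x)=\int\pi\,\mu^v(dt,dy)+\big(\tfrac\lambda2\operatorname{Var}Q-[G^v]\big)dt+Q^\sharp\,dW.$$

The rule $\partial_x[h]=[h_y]+\lambda\operatorname{Cov}(h,U_y)$ and the identity $U^\sharp_x=[U_y]$ give

$$\mathcal L(U^\sharp,Q^\sharp)+\tfrac\lambda2\operatorname{Var}Q=[\mathcal L(U,Q)]+\tfrac\lambda2\operatorname{Var}P.$$

On the support of $\pi$ we have $|\hat\gamma|\le C\varepsilon$. Integration by parts yields

$$\big|[\hat\gamma^j\cdot P_y^j]\big|=\Big|\int(P^j-[P^j])\operatorname{div}(\hat\gamma^j\pi)\Big|\le C(\operatorname{Var}P)^{1/2}\le\tfrac\lambda2\operatorname{Var}P+\frac C\lambda,$$

and likewise $|[U_{yy}[\hat\gamma^j,\hat\gamma^j]]|\le C\varepsilon$. Freezing $b$ and $f$ at $x$ costs $C\varepsilon^{\bar\alpha}$. By (4.4), the finite variation part of $dU^\sharp(t,x)$ is therefore at least

$$c_0(\rho_\varepsilon*\nu)(dt,x)-\big(G(t,x,U_x^\sharp,U_{xx}^\sharp,Q_x^\sharp,v)+C\lambda^{-1}+C\varepsilon^{\bar\alpha}\big)dt.$$

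This holds for a countable dense set of $v$, hence with $\inf_vG$ in place of $G$. By continuity it holds for all $x$ simultaneously.

The field $U^\sharp$ is a continuous semimartingale with values in smooth functions. The Itô–Wentzell formula [19, Theorem 3.3.1] shows that the stated process is a local submartingale. Its first two terms are bounded, so monotone convergence makes it a submartingale. ∎

*Proof of Theorem 3.3(1).* By uniqueness of martingale parts, the fields $Q$ of Lemma 4.1 are consistent as $n,k$ vary. So $(V,Q)$ is a subsolution.

For any subsolution $U$, take $\lambda=1/\varepsilon$ in Lemma 4.2 and let $\varepsilon\to0$. On $\{t\le\theta\}$ we get

$$U(t,x)\le\mathbb E_t\Big[\int_t^\theta f\,ds+U(\theta,X_\theta)\Big].$$

Let $k\to\infty$ and then $n\to\infty$. Bounded convergence gives $U(t,x)\le J(u;t,x)$ for every $u$. ∎

Suppose now that $V$ is semiconcave. Choose $C_0$ so that

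$$e_\varepsilon:=\varepsilon^{-2}(V-\rho_\varepsilon*V)+C_0\ge0.$$

The combination $Q+\gamma\cdot V_x$ in the next lemma is known to gain regularity in linear degenerate equations [8].

**Lemma 4.3.** *For each $v$, with $R^j=Q^j+\gamma^j\cdot V_x$, and uniformly in $\varepsilon\le1$,*

$$\mathbb E\int_0^T\!\!\int_K|R_x|^2\,dx\,dt+\mathbb E\int_{[0,T]\times K}\rho_\varepsilon*e_\varepsilon\,d\mu^v\le C_K.$$

*Proof.* Now take moments under $\rho_\varepsilon(x-y)\,dy$. Put $S(t,x)=\operatorname{Var}V$ and $Z^j=2\operatorname{Cov}(V,Q^j)$. Then $0\le S\le C\varepsilon^2$. By (4.2), for a cutoff $\chi$,

$$d\int\chi^2S\,dx=\int I\,\mu^v(dt,dy)+\int\chi^2\big(\operatorname{Var}Q-2\operatorname{Cov}(V,G^v)\big)dx\,dt+\langle Z,\chi^2\rangle\,dW,\tag{4.5}$$

where

$$I(y)=2\int\chi^2(x)\rho_\varepsilon(x-y)\big(V(y)-\rho_\varepsilon*V(x)\big)\,dx.$$

The function $I$ has integral zero and is supported in a fixed compact set. Replacing $\chi^2(x)$ by $\chi^2(y)$ gives

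$$I=2\chi^2(V-\rho_\varepsilon*\rho_\varepsilon*V)+O(\varepsilon^2)\ge2\varepsilon^2\chi^2\,\rho_\varepsilon*e_\varepsilon-C\varepsilon^2.\tag{4.6}$$

In particular $\|I\|_{L^1}\le C\varepsilon^2$.

Differentiating $S$ and $Z$ shows that

$$\operatorname{Var}Q-2\operatorname{Cov}(V,\mathcal L(V,Q))=\operatorname{Var}P-\mathcal L(S,Z).$$

We estimate $\mathcal L(S,Z)$ and the remaining terms of (4.4).

- Let $o(x)=[\,|V_y-[V_y]|\,]$. The measure $V_{yy}$ is locally bounded, so $\int\chi\,o\,dx\le C\varepsilon$. Also $|S_x|\le C\varepsilon o$ and $|Z|\le C\varepsilon((\operatorname{Var}P)^{1/2}+o)$. One integration by parts in $x$ gives
$$\Big|\int\chi^2\mathcal L(S,Z)\,dx\Big|\le C\varepsilon\int\chi(\operatorname{Var}P)^{1/2}dx+C\varepsilon^2.$$
- Both $V-[V]$ and $\hat\gamma$ are Lipschitz and of size $O(\varepsilon)$ on the support of the kernel. One integration by parts in $y$ gives
$$|\operatorname{Cov}(V,\hat\gamma^j\cdot P_y^j)|\le C\varepsilon(\operatorname{Var}P)^{1/2},\qquad|\operatorname{Cov}(V,V_{yy}[\hat\gamma^j,\hat\gamma^j])|\le C\varepsilon^2.$$
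- The lower order terms contribute $-\int I\,(b\cdot V_y+f)\,dy=O(\varepsilon^2)$.

Take expectations in (4.5), and use (4.3), (4.6) and Young's inequality. This gives

$$\mathbb E\iint\chi^2\operatorname{Var}P\,dx\,dt+\varepsilon^2\,\mathbb E\int\chi^2\rho_\varepsilon*e_\varepsilon\,d\mu^v\le C\varepsilon^2.$$

Finally $|R-P|\le C\varepsilon$ on the support of the kernel, and $|\nabla(\rho_\varepsilon*R)|^2\le C\varepsilon^{-2}\operatorname{Var}R$. Letting $\varepsilon\to0$ gives the bound on $R_x$. ∎

The two remaining proofs share one construction. Let $w$ be a bounded continuous adapted field. For $p\in\mathbb R^d$ and $\beta>0$, put

$$m_t(p)=\min_y\big(w(t,y)+\beta|y-p|^2\big).$$

Divide $[s,t]$ into $2^l$ steps of length $h$. Let $y_i=y_i(p)$ be the lexicographically first minimizer at $t_i$. On $[t_i,t_{i+1})$, let $X^h$ be any controlled trajectory started at $y_i$.

We have $|y_i-p|\le C/\sqrt\beta$. Using $X^h_{t_{i+1}-}$ as a competitor at time $t_{i+1}$, we obtain, for $A\in\mathcal F_s$,

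$$\mathbb E[1_A(m_t-m_s)]\le\sum_i\mathbb E\big[1_A\big(w(t_{i+1},X^h_{t_{i+1}-})-w(t_i,y_i)\big)\big]+C(\beta+\sqrt\beta)(t-s)\mathbb P(A).\tag{4.7}$$

Here $C$ depends only on $T$ and the suprema of $|w|,|b|,|\gamma|$. The quantity $d_h=\max_i\sup_{[t_i,t_{i+1})}|X^h-y_i|$ satisfies $\mathbb E d_h^4\le Ch$. Hence $d_h\to0$ almost surely as $l\to\infty$.

*Proof of Theorem 3.3(3).* Lemma 4.3 gives (3.3). Thus $Q_x$ is a measure with the required integrability. By (4.1), $\mu^v-\mu^{v'}=(G^v-G^{v'})\,dt$, and therefore

$$dV=\nu(dt,\cdot)-\mathcal H\,dt+Q\,dW.$$

We must show that $\nu=0$.

Take $w=V-V^\sharp$. Then $|w|\le C\varepsilon$ and $-C_1\lambda\varepsilon^2\le w\le\varepsilon^2e_\varepsilon$. So every minimizer at time $\tau$ lies within distance

$$r(\tau,p)=\varepsilon\sqrt{(e_\varepsilon(\tau,p)+C_1\lambda)/\beta}$$

of $p$. As $r$ is continuous, $\limsup_h|X_\tau^h-p|\le r(\tau,p)$ for all $\tau$, almost surely.

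On each step choose a control that is optimal in (3.2) up to a mean error $h^2$. Lemma 4.2 and (4.7) give

$$\limsup_{h\to0}\mathbb E\Big[1_A\int_s^t\!\!\int\rho_\varepsilon(X_\tau^h-y)\,d\nu\Big]\le C(\lambda^{-1}+\beta+\sqrt\beta)(t-s)\mathbb P(A)+C\varepsilon^{\bar\alpha}.\tag{4.8}$$

*Step 1: $\nu$ is absolutely continuous.* Take $\lambda=1$ and fix $M\ge1$. Call $(\tau,y)$ *good* if $\rho_\varepsilon*e_\varepsilon(\tau,y)\le M$. At a good point, Markov's inequality gives $e_\varepsilon(\tau,p)\le C_2M$ on at least half of the ball $|p-y|<\varepsilon/4$. Choose $\beta=16(C_2M+C_1)$. For these $p$ we have $r\le\varepsilon/4$, and so $\liminf_h\rho_\varepsilon(X^h_\tau-y)\ge c\varepsilon^{-d}$.

Apply Fatou's lemma in (4.8), and integrate against a continuous $\zeta(p)\ge0$ supported in an open ball $O$. For $\eta=1_A1_{(s,t]}\zeta$ this yields

$$\mathbb E\int\eta\,1_{\rm good}\,d\nu\le C_M\,\mathbb E\iint\eta\,dy\,d\tau+o(1)\qquad(\varepsilon\to0).$$

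By Lemma 4.3, the points of $[0,T]\times O$ that are not good have expected $\nu$-mass at most $C_O/M$. Every finite sum $\eta\le1$ of such functions therefore satisfies

$$\mathbb E\int\eta\,d\nu\le C_M\,\mathbb E\iint\eta\,dy\,d\tau+C_O/M.$$

These sums approximate the indicator of any predictable subset of $\Omega\times[0,T]\times O$ in $L^1$ of the finite measure $d\mathbb P\,(d\nu+dy\,d\tau)$. Apply the inequality to a $d\mathbb P\,dy\,d\tau$-null set and let $M\to\infty$. It follows that $d\mathbb P\,d\nu$ has a density $\dot\nu$ on the predictable sets. An adapted measure without time atoms is determined by these expectations. Hence $\nu=\dot\nu\,dy\,d\tau$.

*Step 2: the density vanishes.* Fix $\lambda$ and take $\beta=1/\lambda$. By (4.8) and Fatou's lemma,

$$\mathbb E\int_0^T\min_{|x-p|\le r(\tau,p)}(\rho_\varepsilon*\dot\nu)(\tau,x)\,d\tau\le C\lambda^{-1/2}+C\varepsilon^{\bar\alpha}.$$

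For almost every $(\omega,\tau,p)$, Alexandrov's theorem gives $e_\varepsilon(\tau,p)=O(1)$, so $r=O(\varepsilon)$. Almost every such $p$ is also a Lebesgue point of $\dot\nu(\tau,\cdot)$. The minimum then tends to $\dot\nu(\tau,p)$. Integrate over $p\in O$ and use Fatou's lemma again:

$$\mathbb E\int_0^T\!\!\int_O\dot\nu\,dp\,d\tau\le C|O|\lambda^{-1/2}.$$

Letting $\lambda\to\infty$ gives $\nu=0$. ∎

The uniqueness proof adapts the contact set argument behind Jensen's lemma [16].

*Proof of Theorem 3.3(2).* In this proof $(U,Q)$ denotes the given solution. Part 1 gives $U\le V$. Let $(U^\delta,Q^\delta)=\rho_\delta*(U,Q)$ and $\ell_t=|U_{xx}|+|Q_x|$. Define

$$F(t,x,v)=G(t,x,U_x^\delta,U_{xx}^\delta,Q_x^\delta,v)-\rho_\delta*\mathcal H_t(x),\qquad q_\delta=(\min_vF)^+.$$

We first claim that

$$\mathbb E\int_0^T\!\!\int_Kq_\delta\,dx\,dt\to0\qquad(\delta\to0).\tag{4.9}$$

The measures $n^v=G^v-\mathcal H$ are nonnegative and have infimum zero. Freezing the coefficients gives

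$$q_\delta\le\inf_v\rho_\delta*n^v+C\delta^{\bar\alpha}(1+\rho_\delta*\ell).$$

Fix $(\omega,t)$, a number $\epsilon'>0$ and a compact neighbourhood $K'$ of $K$. There are finitely many $v_i$ and a Borel partition $(E_i)$ of $K'$ with $\sum_in^{v_i}(E_i)<\epsilon'$. By regularity of measures, some continuous partition of unity $(a_i)$ satisfies $\sum_i\int_{K'}a_i\,dn^{v_i}<2\epsilon'$. Bounding the infimum by $\sum_ia_i\,\rho_\delta*n^{v_i}$ gives $\limsup_\delta\int_Kq_\delta\,dx\le2\epsilon'$. Dominated convergence proves (4.9).

Now use (4.7) on $[s,T]$ with $w=U^\delta-V^\sharp$, $\lambda=1/\varepsilon$ and $\beta\le1$. Let $\pi$ be a bounded probability density with compact support. For $p$ in this support, all minimizers lie in a ball $O$ that depends only on $\pi$, $\beta$, $\|U\|_\infty$ and $\|V\|_\infty$.

On step $i$, let $u_\tau$ be a measurable minimizer of $F(\tau,y_i,\cdot)$. Within distance $1$ of $O$, the function $F$ is $\bar\alpha$-Hölder in $x$ with constant $C_\delta(1+\ell_\tau(K'))$, for a suitable compact $K'$. The trajectory leaves the unit ball around $y_i$ during the step with probability $O(h^2)$. Apply the Itô–Wentzell formula to $U^\delta$ up to that exit, and Lemma 4.2 to $V^\sharp$. The sum in (4.7) is then at most

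$$\mathbb E\sum_i\int_{t_i}^{t_{i+1}}q_\delta(\tau,y_i(p))\,d\tau+C\varepsilon^{\bar\alpha}+o(1)\qquad(h\to0),$$

uniformly in $p$.

Since $U$ is semiconcave, $w_{yy}\le C_\varepsilon I$ uniformly in $\delta$. At a minimizer,

$$p=y+\frac{w_y}{2\beta},\qquad0\le I+\frac{w_{yy}}{2\beta}\le\Big(1+\frac{C_\varepsilon}{2\beta}\Big)I.$$

The area formula therefore gives, pathwise,

$$\int\pi(p)\,q_\delta(\tau,y_i(p))\,dp\le C_{\varepsilon,\beta,\pi}\int_Oq_\delta(\tau,y)\,dy.$$

Integrate (4.7) against $\pi$, and note that $m_s(p)\le w(s,p)$ and $m_T(p)\ge\inf_Ow(T,\cdot)$. Let $h\to0$, then $\delta\to0$ using (4.9), and then $\varepsilon\to0$. In terms of the unstopped fields,

$$\mathbb E\Big[1_A\int\pi\,(U-V)(s\wedge\theta,p)\,dp\Big]\ge-C_n\sqrt\beta-\mathbb E\sup_O(V-U)(\theta,\cdot).$$

The constant $C_n$ does not depend on $k$. Both fields are continuous and equal $g$ at time $T$. As $k\to\infty$, the last expectation thus has a limit at most $(\|U\|_\infty+\|V\|_\infty)\mathbb P(\theta_n<T)$. Let $\beta\to0$ and then $n\to\infty$. Since $A$ and $\pi$ are arbitrary, $U\ge V$. Lemma 2.2 identifies the second components. ∎

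## 5. Optimal control with Hölder continuous data

Assume (H3.4). Decreasing $\alpha$ if necessary, take $\alpha\ne1$, and put

$$a=(3-\alpha)H<\tfrac12.$$

Here $X=Y+\sigma W^H$, where $Y$ is an Itô process with bounded coefficients.

Fix an initial time $t_0<T$ and $q\ge2$. We work under $\mathbb P(\cdot\,|A)$ for an arbitrary $A\in\mathcal F_{t_0}$ of positive probability. The constants will not depend on $A$, so all bounds also hold conditionally on $\mathcal F_{t_0}$. For an adapted process $\eta$ on an interval $I\subset[t_0,T]$, set

$$|||\eta|||_{q,I}=\sup_{r\in I}\|\eta_r\|_q+\sup_{r<t\text{ in }I}\frac{\|\eta_t-\eta_r\|_q}{\sqrt{t-r}}.$$

We omit $I$ when $I=[t_0,T]$.

We use the following form of the stochastic sewing lemma [20, Theorem 2.1]. Suppose that $\mathcal A_{r,t}$ is $\mathcal F_t$-measurable and that, for $r\le s\le t$,

$$\|\mathcal A_{r,t}\|_q\le M|t-r|^{1-a},\qquad\|\mathbb E_r(\mathcal A_{r,t}-\mathcal A_{r,s}-\mathcal A_{s,t})\|_q\le M|t-r|^{3/2-a}.$$

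Let $\mathcal I$ be adapted. Suppose that $\mathcal I_t-\mathcal I_r-\mathcal A_{r,t}$ is $O(|t-r|)$ in $L^q$, and that its conditional expectation given $\mathcal F_r$ is $O(|t-r|^{3/2})$ in $L^q$. Then $\|\mathcal I_t-\mathcal I_r\|_q\le CM|t-r|^{1-a}$.

**Lemma 5.1.** *Let $h(\tau,x)$ be deterministic and smooth in $x$, with bounded derivatives and $\sup_\tau\|h(\tau)\|_{C^\alpha_b}\le1$. Let $Y$ be an Itô process with bounded coefficients, and let $X=Y+\sigma W^H$. For $k=0,1,2$,*

$$\Big\|\int_r^tD^kh(\tau,X_\tau)\,\eta_\tau\,d\tau\Big\|_q\le C|||\eta|||_{q,[r,t]}(t-r)^{1-a},\tag{5.1}$$

$$\big|\mathbb E[D^kh(T,X_T)\,\eta_T]\big|\le C|||\eta|||_2\,(T-t_0)^{-a}.\tag{5.2}$$

*The constant depends on $Y$ only through the bounds on its coefficients.*

*Proof.* For $r<\tau$, let $h_{r,\tau}(y)=\mathbb E_rh(\tau,y+\sigma W^H_\tau)$. By (2.1), this is a translate of the convolution of $h$ with a Gaussian of covariance at least $c(\tau-r)^{2H}I$. Thus

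$$\|h_{r,\tau}\|_{C_b^3}\le C(\tau-r)^{-a}.$$

Since $\mathbb E_r|Y_s-Y_r|\le C\sqrt{s-r}$, we have for $r\le s<\tau$

$$\big\|\mathbb E_r\big(D^kh_{s,\tau}(Y_r)\eta_r-D^kh_{s,\tau}(Y_s)\eta_s\big)\big\|_q\le C|||\eta|||_{q,[r,s]}\sqrt{s-r}\,(\tau-s)^{-a}.\tag{5.3}$$

Take $\mathcal A_{r,t}=\int_r^tD^kh_{r,\tau}(Y_r)\eta_r\,d\tau$. The tower property and (5.3) give the hypotheses of the sewing lemma with $M=C|||\eta|||_q$. Smoothness of $h$ gives the two conditions on $\mathcal I=\int D^kh(\tau,X_\tau)\eta_\tau\,d\tau$. This proves (5.1).

For (5.2) we freeze $Y$ shortly before $T$, in the spirit of [7]. Put $r_l=T-2^{-l}(T-t_0)$ and

$$E_l=\mathbb E\big[D^kh(T,Y_{r_l}+\sigma W_T^H)\,\eta_{r_l}\big].$$

Then $|E_0|\le C|||\eta|||_2(T-t_0)^{-a}$. By (5.3), $|E_{l+1}-E_l|\le C|||\eta|||_2(T-r_l)^{1/2-a}$. These differences are summable, and $E_l$ converges to the expectation in (5.2). ∎

*Proof of Proposition 3.1 under (H3.4).* Let $Y,Y'$ solve (3.1) with the same control, for two sets of coefficients satisfying (H3.4) with common bounds. Put $\Delta=Y-Y'$ and

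$$\epsilon=\sup_t\|b_0-b_0'\|_{C_b^\alpha}+\|b_1-b_1'\|_\infty+\|\gamma-\gamma'\|_\infty.$$

For smooth $h$,

$$h(X)-h(X')=\int_0^1Dh\big(zY+(1-z)Y'+\sigma W^H\big)\Delta\,dz.$$

So (5.1) bounds the time integral of $h(X)-h(X')$. By mollification the same bound holds for $h=b_0$. Use (5.1) also with $k=0$ for $b_0-b_0'$, and the Burkholder–Davis–Gundy inequality for the other terms. For $r<t$ in an interval $I$, this gives

$$\|\Delta_t-\Delta_r\|_q\le C(|||\Delta|||_{q,I}+\epsilon)(t-r)^{1-a}+C\big(\sup_I\|\Delta\|_q+\epsilon\big)\sqrt{t-r}.$$

If $\Delta_{t_0}\in L^q$, the norm on the right is finite, because the coefficients are bounded. Since $a<1/2$, its Hölder part can be absorbed when $I$ is short. Iterating over such intervals yields

$$|||\Delta|||_q\le C(\|\Delta_{t_0}\|_q+\epsilon).\tag{5.4}$$

This proves uniqueness. Next mollify all the data in $x$, and use (5.4) with a slightly smaller admissible $\alpha$. The corresponding states are Cauchy, and their limit solves (3.1). The costs converge uniformly in $(u,t,x,\omega)$, so the values $V^l$ converge uniformly to $V$. The mollified problems satisfy (H3.2). Continuity and (3.2) at deterministic times therefore pass to the limit, and optional sampling gives (3.2) at stopping times.

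It remains to bound the derivatives of the mollified costs. Let $\xi$ and $\xi'$ be the first and second derivatives of the state with respect to the initial point, in a unit direction $z$. By (5.4), $|||\xi|||_4\le C$, and hence $|||\xi\otimes\xi|||_2\le C$. Moreover,

$$d\xi'=(b_x\xi'+b_{xx}[\xi,\xi])\,dt+(\gamma_x\xi'+\gamma_{xx}[\xi,\xi])\,dW,\qquad\xi'_{t_0}=0.$$

Apply (5.1) with $k=1,2$ to the terms containing $b_0$. The same absorption argument gives $|||\xi'|||_2\le C$. Now

$$\partial_z^2J=\mathbb E_{t_0}\Big[\int_{t_0}^T(f_x\xi'+f_{xx}[\xi,\xi])\,dt+g_x\xi'_T+g_{xx}[\xi_T,\xi_T]\Big].$$

Lemma 5.1 bounds the terms containing $f_0$ and $g_0$. The Lipschitz and semiconcavity constants of $f_1$ and $g_1$ bound the others from above. Treating the first derivative in the same way, we obtain

$$|\partial_zJ|\le C(T-t_0)^{-a},\qquad\partial_z^2J\le C(T-t_0)^{-a}.$$

These bounds are uniform in the control and in the mollification. They pass to $V^l$ and then to $V$. ∎

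The next theorem shows that the exponent in (H3.4) cannot be lowered. Its first example uses a random $\gamma$, as (H3.4) permits.

**Theorem 5.2.** *Let $d=m=1$, $\sigma=1$ and $b=f=0$. In each case below there are a deterministic $g\in C_b^\alpha$ and a bounded progressive $\gamma$, independent of $(x,v)$, for which $V$ is not semiconcave.*

1. *$1/6<H<1/2$ and $0<\alpha<3-\frac1{2H}$.*
2. *$H\ge1/2$ and $0<\alpha<2$.*

*If $H>1/4$, the examples can be chosen so that (1.3) has no solution in the sense of Definition 3.2.*

*Proof.* Write $Z_t=Z_H(T,t)$.

*Case 1.* For large $l$, put

$$k_l=2^{2^l},\qquad\delta_l=k_l^{-1/H},\qquad I_l=[T-2\delta_l,T-\delta_l).$$

Define $M$ and $\gamma$, successively on these intervals, by

$$M_t=\int_0^t(Z_r+\gamma_r)\,dW_r,\qquad\gamma_t=-\sum_l1_{I_l}(t)\cos(k_lM_t).$$

Then $V(0,x)=\mathbb Eg(x+M_T)$. Let $\Sigma_t=\int_t^TZ_r^2\,dr$ and $k=k_l$. Itô's formula for $e^{-k^2\Sigma_t/2}\cos(kM_t)$ gives

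$$\mathbb E\cos(kM_T)=e^{-k^2\Sigma_0/2}-\frac{k^2}2\int_0^Te^{-k^2\Sigma_t/2}\,\mathbb E\big[(2Z_t\gamma_t+\gamma_t^2)\cos(kM_t)\big]dt.\tag{5.5}$$

On the intervals before $I_l$ we have $\Sigma_t\ge c/k$, so they contribute $O(k^2e^{-ck})$. The intervals after $I_l$ contribute $O(k^2\delta_{l+1}^{H+1/2})=O(k^{-1/H})$.

On $I_l$ we have $k^2\Sigma_t\le C$ and $Z_t\asymp\delta_l^{H-1/2}$, which tends to infinity. This interval contributes at least

$$ck^2\delta_l^{H-1/2}\int_{I_l}\mathbb E\cos^2(kM_t)\,dt.$$

Let $t_l=T-2\delta_l$. Between $I_{l-1}$ and $I_l$, the process $M$ receives an independent Gaussian increment of variance at least $c/k$. Hence $\mathbb E\cos^2(kM_{t_l})\to1/2$. On $I_l$ we also have

$$k^2\,\mathbb E|M_t-M_{t_l}|^2\le C(t-t_l)/\delta_l.$$

So $\mathbb E\cos^2(kM_t)\ge1/4$ on a fixed fraction of $I_l$. For large $l$, (5.5) now yields

$$\mathbb E\cos(k_lM_T)\ge ck_l^2\delta_l^{H+1/2}=c\,k_l^{1-\frac1{2H}}.$$

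Choose $\alpha<\alpha'<3-\frac1{2H}$ and set $g(x)=\sum_lk_l^{-\alpha'}\cos(k_lx)$. This function belongs to $C_b^\alpha$. The cosine coefficient of $V_{xx}(0,\cdot)$ at frequency $k_l$ has modulus at least $ck_l^{3-\frac1{2H}-\alpha'}$, which tends to infinity. The second derivative of a periodic semiconcave function is a finite measure on the circle, and so has bounded Fourier coefficients. Thus $V(0,\cdot)$ is not semiconcave.

*Case 2.* The function $\gamma_t=-Z_t1_{\{t\ge T/2\}}$ is bounded by (2.1). For $t\ge T/2$,

$$V(t,x)=g\big(x+\mathbb E_tW_T^H-W_t^H\big).$$

Choose $\max\{1,\alpha\}<\alpha'<2$ and let $g$ be $|x|^{\alpha'}$ times a smooth cutoff equal to $1$ near zero. Then $V(t,\cdot)$ is not semiconcave.

If $H>1/4$, we may take $\alpha'>1$ in both cases. Then (H3.2) holds, and Theorem 3.3(2) excludes any solution. ∎

## 6. Conclusion and discussion

For bounded $C^{1,1}$ data, a compact control set and $\sigma$ as in (H2.1), the equation derived in [14] has a unique semiconcave solution pair. The decomposition of the value function, including its fractional part, is proved here. Nondegenerate additive noise with $H<1/2$ lowers the regularity needed from the deterministic uncontrolled parts of the drift and costs. The threshold $3-\frac1{2H}$ is sharp for $1/6<H<1/2$. We have not decided the endpoint, nor whether the threshold is lower when all data are deterministic.

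Our hypotheses on the data are stronger in some respects than those of the conditional theorem in [14], which allows linear growth and a merely Lipschitz $\sigma$. In particular, we do not cover the linear quadratic problem. Nor do we cover the polynomial growth allowed in the viscosity theory of [25].

Some restriction on the control set is necessary, even when the value function is smooth. Let $d=1$, $\mathbf D=\mathbb R$, $\sigma=\gamma=0$, $b=v$, $f=x^2$ and $g=0$. Smooth controls steer the state to zero arbitrarily fast, so $V=Q=0$. However,

$$\inf_vG(t,x,0,0,0,v)=x^2,$$

and (1.3) fails at every $x\ne0$. An extension to unbounded controls must therefore add an assumption such as coercivity of the cost.
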